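# Nonconvex Optimization beyond the Noise Threshold: Saddle Points of Optimal Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a smooth function on $\mathbb R^d$ can be evaluated only up to an adversarial error $\nu$. Finding an $\epsilon$-approximate local minimum is known to be intractable, classically and quantumly, once $K=d\nu/\epsilon^{1.5}$ exceeds a polylogarithm of $d$. We ask what can still be found beyond this threshold. We measure a stationary point by its index, the number of Hessian eigenvalues below $-\sqrt\epsilon$. We prove that reaching index less than $k$ takes $\exp(\Theta(K^2/(K+k)))$ queries, up to polynomial factors, for both classical and quantum algorithms. The least index attainable with polynomially many queries is therefore $\Theta(K^2/\log d)$, until no stationary point can be found at all. We then give a quantum algorithm that attains this index up to logarithmic factors with $\tilde O((d^{1/4}+d^{1/6}K^{2/3})/\epsilon^2)$ queries. Classical algorithms need $\tilde\Omega(d)$ queries and quantum algorithms need $\Omega(K)$. So the speedup in $d$ is at least quadratic throughout this range, and the algorithm is optimal in $d$ at the largest noise. With noisy gradients the transition is abrupt: lowering the index by a polylogarithmic factor raises the cost from polylogarithmic in $d$ to exponential in the index.

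## 1 Introduction

Objectives in learning and simulation are rarely evaluated exactly. A standard model gives the algorithm a function $f$ that is uniformly within $\nu$ of a smooth target $F$, and asks for an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) of $F$.

Improving on Zhang, Liang and Charikar [3], Jin, Liu, Ge and Jordan [2] located the threshold for this problem at $\nu=\tilde\Theta(\epsilon^{1.5}/d)$. Gong, Zhang and Li [1] showed that quantum algorithms have the same threshold. Below it, they gave a quantum algorithm with $\tilde O(d^{2.5}/\epsilon^{3.5})$ queries, and algorithms with polylogarithmic dependence on $d$ for much smaller noise. Bounded evaluation noise has also been studied in other settings, chiefly convex ones, both classically [4, 5] and quantumly [6, 7].

Above the threshold, Refs. [1, 2] offer hardness results and exhaustive search. Their hard instances, however, hide just one descent direction among $d$. They leave open whether an algorithm can find a point that is a minimum in nearly all directions. The number of descent directions, called the index, is the usual way to grade saddle points [8, 9]. This suggests the following question:

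*Above the noise threshold, how small an index can be reached, and do quantum algorithms still reach it faster?*

We know of no earlier work on this question.

### 1.1 Low-index Stationary Points with Noisy Oracles

The target $F\colon\mathbb R^d\to\mathbb R$ satisfies $|F|\le B$ and $F(0)-\inf F\le\Delta$. Its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz in operator norm. Enlarging the parameters if needed, we assume $\ell\ge\sqrt{\rho\epsilon}$ and $B,\Delta\ge\sqrt{\epsilon^3/\rho}$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$.

**Definition 1.** For $1\le k\le d$, a point $x$ is *$(\epsilon,k)$-stationary* if
$$\|\nabla F(x)\|\le\epsilon,\qquad \lambda_k(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}.$$

Such a point has index less than $k$. The case $k=1$ is an $\epsilon$-SOSP.

**Assumption 1 (Noisy values).** We can query a function $f$ with $\sup_x|f(x)-F(x)|\le\nu$.

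**Assumption 2 (Noisy gradients).** We can query $\nabla f$ for a smooth function $f$ with $\sup_x\|\nabla f(x)-\nabla F(x)\|\le\tilde\nu$.

The norm in Assumption 2 is Euclidean, as in [2]; Ref. [1] states it entrywise. We measure the two noise levels by
$$K=d\nu\sqrt{\rho/\epsilon^3},\qquad \tilde K=d\tilde\nu^2/\epsilon^2 .$$
The known thresholds are $K\approx1$ and $\tilde K\approx1$.

A quantum query is $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus f(x)\rangle$, and likewise for gradients. We count only queries and do not restrict the workspace. Query points and answers lie on arbitrarily fine grids. Rounding can be absorbed into the noise, so we treat $f$ as a measurable function on $\mathbb R^d$. Algorithms must succeed with probability at least $2/3$.

The letters $c,C$ denote small and large positive absolute constants. The notation $\tilde O$ hides powers of $\log(d\ell\Delta/\epsilon^2)$.

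### 1.2 Contributions

Table 1 gives the optimal index, and Table 2 gives the query costs.

| Noise strength | Least index reachable with $\mathrm{poly}(d)$ queries |
|---|---|
| $K=O(\log d)$ | $0$ (known for $K=O(1)$ [2]) |
| $\log d\ll K\ll\sqrt{d\log d}$ | $\Theta(K^2/\log d)$ |
| $K\gg\sqrt{d\log d}$ | no stationary point can be found |

*Table 1: Consequences of Theorems 1 and 3, for classical and quantum algorithms. The constants depend on the degree of the polynomial.*

| Oracle | Target index | Classical bounds | Quantum bounds |
|---|---|---|---|
| Values | any $k$ | $\exp\Theta\big(\frac{K^2}{K+k}\big)$ | $\exp\Theta\big(\frac{K^2}{K+k}\big)$ |
| Values | $k\ge K^2\,\mathrm{polylog}$ | $\Omega(d/\log d)$ | $\tilde O(d^{1/4}+d^{1/6}K^{2/3})$, $\Omega(K)$ |
| Gradients | $k\ge\tilde K\,\mathrm{polylog}$ | $\tilde O(1)$ | $\tilde O(1)$ |
| Gradients | $k\le c\tilde K$ | $\exp\Omega(\tilde K)$ | $\exp\Omega(\tilde K)$ |

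*Table 2: Dependence on $d$ and the noise, for $1\le K,\tilde K\le cd$. The first row omits polynomial factors.*

#### 1.2.1 Upper bounds

**Arbitrary noise: averaging curvature over a subspace.** The mean curvature along a $k$-dimensional subspace can be read off by widening a Gaussian in that subspace. Spreading a given amount of extra variance over more directions changes the distribution less, so the test becomes cheaper as $k$ grows.

**Theorem 1 (Informal).** If $K\le cd$, a classical algorithm finds an $(\epsilon,k)$-stationary point with $\mathrm{poly}\cdot\exp(O(K^2/(K+k)))$ value queries.

One point can meet these guarantees for all $k$ at once. In particular, polynomially many queries give $\lambda_k\ge-C(\rho^2\nu d)^{1/3}k^{-1/6}$ for every $k$ (Corollary 1).

**Polynomial regime: speedup from Hermite projection.** To escape a saddle of index $k$, the adversarial part of the gradient error must be below roughly $\epsilon\sqrt{k/d}$. An error that is independent of the query point may be almost as large as $\epsilon$. We design a quantum gradient estimator whose error splits in this way.

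**Theorem 2 (Informal).** If $k\ge K^2\,\mathrm{polylog}$, a quantum algorithm finds an $(\epsilon,k)$-stationary point with $\tilde O((d^{1/4}+d^{1/6}K^{2/3})\,\ell\Delta/\epsilon^2)$ value queries.

This is at most $\tilde O(\sqrt d/\epsilon^2)$ for all noise up to $\tilde\Theta(\epsilon^{1.5}/\sqrt d)$. For comparison, the $\tilde O(d^{2.5}/\epsilon^{3.5})$ algorithm of [1] treats $k=1$ and stops at noise $\epsilon^{1.5}/d$.

#### 1.2.2 Lower bounds

**Small index: exponential lower bound.** The exponent in Theorem 1 is optimal.

**Theorem 3 (Informal).** Every quantum algorithm needs $\exp(\Omega(K^2/(K+k)))$ value queries to find an $(\epsilon,k)$-stationary point.

**Any index: polynomial lower bound.** The exponential speedup of [1] cannot persist at noise polynomially above the threshold, whatever index is allowed.

**Theorem 4 (Informal).** For $K\ge1$, finding any point with $\|\nabla F\|\le\epsilon$ takes $\Omega(K)$ quantum or $\Omega(d/\log d)$ classical value queries.

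Theorems 2 and 4 match at $K=\tilde\Theta(\sqrt d)$. For smaller $K$ they leave a polynomial gap.

**Noisy gradients: an abrupt transition.** With noisy values, the logarithm of the cost rises gradually as the index falls. With noisy gradients it jumps.

**Theorem 5 (Informal).** If $k\ge\tilde K\,\mathrm{polylog}$, then $\tilde O(\ell\Delta/\epsilon^2)$ classical gradient queries suffice. If $k\le c\tilde K$, then $\exp(\Omega(\tilde K))$ quantum gradient queries are necessary.

### 1.3 Open Questions

- Do $\tilde O(K)$ quantum queries suffice to reach index $\tilde O(K^2)$ for every $1\le K\le\sqrt d$?
- The algorithm of Theorem 1 searches a net of subspaces. Can its running time be made comparable to its query count?

### 1.4 Organization

Section 2 proves Theorem 1. Section 3 analyzes gradient descent near saddles of high index, and Section 4 uses this analysis to prove Theorem 2. Section 5 proves the lower bounds. Appendix A states the standard results that we use.

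In Sections 2–4 we replace $F$ by $\sqrt{\rho/\epsilon^3}\,F(\sqrt{\epsilon/\rho}\;\cdot)$, and likewise $f$. In the proofs there, $\epsilon=\rho=1$, $\ell,B,\Delta\ge1$ and $\nu=K/d$.

## 2 Upper Bound for Every Index

**Theorem 6 (Formal version of Theorem 1).** Under Assumption 1 with $K\le cd$, a classical algorithm finds an $(\epsilon,k)$-stationary point using
$$\mathrm{poly}\Big(d,\ \ell/\sqrt{\rho\epsilon},\ B\sqrt{\rho/\epsilon^3}\Big)\cdot e^{Cq}$$
queries, where $q=K^2/(K+k)$.

Increasing $\nu$ if necessary, assume $K\ge c$, so that $1/\nu=O(d)$. Fix a point $x$ and let $H=\nabla^2F(x)$. For a distribution $\mu$, write $\mu[F]=\mathbb E_{y\sim\mu}F(x+y)$. Set
$$r=\tfrac1{20},\qquad\sigma=\frac r{\sqrt d},\qquad b=100\nu,\qquad\alpha=\frac b{k\sigma^2}=\Theta\Big(\frac Kk\Big),\qquad\mu_y=\mathcal N(y,\sigma^2I).$$
We define a rank $k'$ and a test distribution $\mu^P$ for each orthogonal projector $P$ of rank $k'$.

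- If $\alpha\le1$, let $k'=k$ and $\mu^P=\mathcal N(0,\sigma^2(I+\alpha P))$.
- If $\alpha>1$, let $k'=1$. For $P=vv^\top$, let $\mu^P=\frac12(\mu_{\sqrt bv}+\mu_{-\sqrt bv})$.

**Lemma 1.** For every unit vector $v$ and every projector $P$ of rank $k'$,
$$\Big|\frac{\mu_{bv}[F]-\mu_{-bv}[F]}{2b}-\langle v,\nabla F(x)\rangle\Big|\le\frac{r^2+b^2}2,\qquad\Big|\frac{\mu^P[F]-\mu_0[F]}{b/2}-\frac{\operatorname{tr}(PH)}{k'}\Big|\le\sqrt{r^2+b}.$$

*Proof.* The first quotient equals $\mathbb E\langle v,\nabla F(x+y)\rangle$, where $y\sim\mu_{sv}$ and $s$ is uniform on $[-b,b]$. Here $\mathbb Ey=0$ and $\mathbb E\|y\|^2\le r^2+b^2$. The first bound follows from $\|\nabla F(x+y)-\nabla F(x)-Hy\|\le\|y\|^2/2$.

The second quotient equals $\mathbb E\operatorname{tr}(P\nabla^2F(x+y))/k'$ for a random $y$ with $\mathbb E\|y\|^2\le r^2+b$. For $\alpha>1$ this is Taylor's formula with integral remainder. For $\alpha\le1$, integrate the heat equation
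$$\frac{d}{ds}\,\mathcal N(0,\sigma^2I+sP)[F]=\tfrac12\,\mathcal N(0,\sigma^2I+sP)[\operatorname{tr}(P\nabla^2F)]$$
over $0\le s\le b/k$. Now use $\|\nabla^2F(x+y)-H\|\le\|y\|$. ∎

All the tests can share one sample from $\mu_0$. The cost of such importance sampling is governed by relative entropy [10].

**Lemma 2.** For any $J$ of the distributions in Lemma 1, all the values $\mu[F]$ can be estimated within $2\nu$, with probability $1-\delta$, using $O(e^{Cq}(B/\nu)^6\log(2J/\delta))$ queries.

*Proof.* We treat the two components of a mixture separately, so each $\mu$ is Gaussian. Let $W=d\mu/d\mu_0$. We claim that
$$\Pr_\mu[\ln W>Cq+2t]\le e^{-t}\qquad\text{for all }t>0.\tag1$$

For $\mu=\mu_y$, we have $\ln W\sim\mathcal N(s/2,s)$ with $s=\|y\|^2/\sigma^2$. Hence $\ln W\le s+t$ except with probability $e^{-t}$. If $y=\pm bv$, then $s=O(K^2/d)=O(q)$. If $y=\pm\sqrt bv$, then $s=O(K)$, and this is $O(q)$ because $\alpha>1$ gives $k=O(K)$.

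For $\mu=\mu^P$ with $\alpha\le1$, we have $\ln W=\frac\alpha2X-\frac k2\ln(1+\alpha)$ with $X\sim\chi^2_k$. By Lemma 10(a), except with probability $e^{-t}$,
$$\ln W\le k\alpha^2/4+\alpha\sqrt{kt}+\alpha t\le k\alpha^2+2t.$$
Here $K\le k$, so $k\alpha^2=O(K^2/k)=O(q)$. This proves (1).

Take $e^t=4B/\nu$ and $A=e^{Cq+2t}$. Average $f(x+y)W(y)\mathbf 1[W(y)\le A]$ over independent samples $y\sim\mu_0$. Since $|f|\le2B$, its mean is within $\nu/2$ of $\mu[f]$, and each term is bounded by $2BA$. By Hoeffding's inequality and a union bound, the stated number of samples makes all sampling errors at most $\nu/2$. Finally, $|\mu[f]-\mu[F]|\le\nu$. ∎

*Proof of Theorem 6.* Fix a $\frac1{10}$-net of unit vectors, and a $\frac1{10\ell}$-net of rank-$k'$ projectors in operator norm. Their sizes are $\exp(O(d^2\log2\ell))$. For small $c$, Lemmas 1 and 2 estimate every $\langle v,\nabla F(x)\rangle$ and $\operatorname{tr}(PH)/k'$ on these nets within $0.15$. Start at $x=0$ and repeatedly apply the first applicable rule.

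1. Suppose some $v$ has estimate at least $1/2$. Move to $x-0.35v/\ell$. This decreases $F$ by at least $0.06/\ell$.
2. Suppose some $P$ has estimate at most $-1/2$. Any orthonormal basis of its range then contains a vector $u$ with $u^\top Hu\le-0.35$. One of the points $x\pm0.7u$ lowers $F$ by at least $0.35(0.7)^2/2-(0.7)^3/6>0.028$. Query all $2k'$ candidates and move to the one with least $f$. This decreases $F$ by at least $0.028-2\nu\ge0.02$.
3. Otherwise output $x$.

In the last case $\|\nabla F(x)\|\le0.65/0.9<1$, and $\operatorname{tr}(PH)/k'\ge-0.75$ for every projector of rank $k'$. Taking the lowest $k'$ eigenvectors gives $\lambda_k(H)\ge\lambda_{k'}(H)\ge-0.75$.

There are $O(\ell B)$ rounds, so it suffices to take $\delta=c/(\ell B)$. ∎

**Corollary 1.** Let $\nu>0$ and $1\le s\le d$. With $e^{O(s)}\,\mathrm{poly}(d,\ell,B,\rho,1/\rho,1/\nu)$ queries, one can find a single point $x$ with
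$$\|\nabla F(x)\|\le C\Big(\frac{\rho\nu^2d}s\Big)^{1/3},\qquad\lambda_k(\nabla^2F(x))\ge-C\Big(\frac{\rho^2\nu d}{\sqrt{ks}+s}\Big)^{1/3}\quad\text{for all }k.$$

*Proof.* Choose $\epsilon_k$ so that the corresponding $K$ equals $c(\sqrt{ks}+s)/2$. Then $K\le cd$ and $q=O(s)$. In each round, run the rules above for every pair $(\epsilon_k,k)$ and make any move that they propose. Every move lowers $F$ by an inverse polynomial amount. When no move is proposed, $x$ is $(\epsilon_k,k)$-stationary for all $k$. The gradient bound comes from $k=d$. ∎

## 3 Escaping Saddles of High Index with Inexact Gradients

Round $\ell$ up to an integer and set
$$L=\lceil C\ln(2d\ell\Delta)\rceil,\quad R=\frac1{200L},\quad\eta=\frac1{2\ell},\quad T=\frac L\eta,\quad\beta=R^5\sqrt{k/d}.$$
For a distribution $\pi$, let $F_\pi(x)=\mathbb E_{y\sim\pi}F(x+y)$.

**Definition 2.** A randomized routine $G$ is *admissible* if each call returns
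$$G(x)=\nabla F_\pi(x)+\xi+e$$
with the following properties.

- The pair $(\pi,\xi)$ is drawn from a fixed law, independently of $x$ and of the past, and $\pi$ has mean zero. The vector $e$ may depend on all of these.
- Given the past, the call is *good* with probability at least $1-4e^{-L}$. Good means that $\mathbb E_\pi\|y\|^2\le R^2$, $\|\xi\|\le R^2$ and $\|e\|\le\beta$.

A good call satisfies $\|G(x)-\nabla F(x)\|\le R^2/2+R^2+\beta\le2R^2$.

**Algorithm 1: Gradient descent with curvature search.** Start at $x=0$ and repeat:

1. Let $g=G(x)$. If $\|g\|>8R^2$, set $x\leftarrow x-\eta g$ and begin the next round.
2. Otherwise run up to $L$ independent searches. A search draws $u_0\sim\mathcal N(0,R^6I/d)$ and iterates $u_{t+1}=u_t-\eta G(x+u_t)$ for $T$ steps. It *exits* at the first $t\ge1$ with $\|u_t\|>R$.
3. If a search exits, set $x\leftarrow x+u_t/(L\|u_t\|)$. If none exits, output $x$.

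**Proposition 1.** With an admissible routine, Algorithm 1 outputs a $(1,k)$-stationary point within $O(\ell\Delta L^5)$ calls, with probability at least $9/10$.

Extracting negative curvature from gradient iterations follows [13]. Comparing two coupled trajectories comes from [11], and was adapted to adversarial gradients in [12]. Those arguments separate the trajectories along the lowest eigenvector. To gain the factor $\sqrt k$ we need every direction in a $k$-dimensional space, with no spectral gap. We obtain this by tracking a Rayleigh quotient.

Below, $H=\nabla^2F(x)$.

**Lemma 3.** If $\lambda_k(H)<-1$, the probability that a search makes only good calls, has $\|u_0\|\le R$, and does not exit is at most $2R$.

*Proof.* Let $V$ be spanned by the lowest $k$ eigenvectors of $H$. Draw all the pairs $(\pi_t,\xi_t)$ in advance and condition on them. We may assume that they satisfy the bounds for good calls. Call $u_0$ *trappable* if some errors with $\|e_t\|\le\beta$ keep $u_0,\dots,u_T$ in the closed ball of radius $R$. The trappable set is compact and independent of the draw of $u_0$.

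Let $D=\beta/R$. Suppose two trappable points differ by $w_0\in V$ with $\|w_0\|\ge D$, and let $w_t$ be the difference of their trajectories. Put $A=-H$. Within distance $R$ of $x$, the Hessian of $F_{\pi_t}$ is within $2R$ of $H$. So, whenever $\|w_t\|\ge D$,
$$w_{t+1}=w_t+\eta(Aw_t+p_t),\qquad\|p_t\|\le2R\|w_t\|+2\beta\le4R\|w_t\|.$$

Let $\gamma_t=1-32\eta R^2t$, which is at least $1/2$ for $t\le T$. We prove by induction that $\|w_t\|\ge D$ and $w_t^\top Aw_t\ge\gamma_t\|w_t\|^2$. Both hold at $t=0$. If they hold at $t$, then
$$\|w_{t+1}\|\ge\frac{\langle w_{t+1},w_t\rangle}{\|w_t\|}\ge(1+\eta/4)\|w_t\|.\tag2$$
Write $E=A-\gamma_tI$, $a=1+\eta\gamma_t\in[1,2]$ and $y=Ew_t+p_t$. Then $w_{t+1}=aw_t+\eta y$. Since $w_t^\top Ew_t\ge0$ and $\eta\|E\|\le1$,
$$w_{t+1}^\top Ew_{t+1}\ge a\eta\big(2\langle Ew_t,y\rangle-\|y\|^2\big)=a\eta\big(\|Ew_t\|^2-\|p_t\|^2\big)\ge-32\eta R^2\|w_{t+1}\|^2 .$$
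This completes the induction.

By (2) and the choice of $L$, we get $\|w_T\|\ge e^{L/5}R^4/\sqrt d>2R$, a contradiction. So the trappable set meets every translate of $V$ in a set of diameter at most $D=R^4\sqrt{k/d}$. The $V$-component of $u_0$ is an independent $\mathcal N(0,R^6I_k/d)$ vector. Lemma 10(b) bounds the probability by $(eR^2)^{k/2}\le2R$. ∎

**Lemma 4.** Suppose $\|\nabla F(x)\|\le10R^2$ and $\|u_0\|\le R^2$. If a search exits after only good calls, Step 3 decreases $F$ by at least $1/(13L^3)$.

*Proof.* Let $t$ be the exit time and $\vartheta=\eta t\le L$. For $s<t$,
$$u_{s+1}=(I-\eta H)u_s-\eta r_s,\qquad\|r_s\|\le10R^2+R^2/2+2R^2\le13R^2.$$
On the eigenspaces with $\lambda\ge-1/\vartheta$, the first $t$ powers of $I-\eta H$ have norm at most $3$. The component of $u_t$ in these eigenspaces therefore has norm at most $3(R^2+13LR^2)\le R/2$.

Let $H_+$ be the positive part of $H$. For $0\le\lambda\le\ell$ we have $\sqrt\lambda(1-\eta\lambda)^j\le(\eta(j+1))^{-1/2}$. Summing the recursion gives
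$$\|H_+^{1/2}u_t\|\le R^2/\sqrt\vartheta+26R^2\sqrt\vartheta\le R/(2\sqrt\vartheta).$$
Since $\|u_t\|>R$, it follows that
$$u_t^\top Hu_t\le\frac{R^2}{4\vartheta}-\frac{\|u_t\|^2-R^2/4}{\vartheta}\le-\frac{\|u_t\|^2}{2L}.$$
By Taylor's formula, the step changes $F$ by at most $10R^2/L-1/(4L^3)+1/(6L^3)\le-1/(13L^3)$. ∎

*Proof of Proposition 1.* Suppose all calls are good and every $u_0$ has norm at most $R^2$. A move in Step 1 decreases $F$ by at least $\eta\|g\|^2/2\ge32\eta R^4$. Step 2 is reached only when $\|\nabla F(x)\|\le10R^2$, and by Lemma 4 it is reached at most $13\Delta L^3+1$ times. Hence the algorithm stops within $N=O(\ell\Delta L^5)$ calls.

The supposition fails during the first $N$ calls with probability at most $5Ne^{-L}$. By Lemma 3, stopping at a point with $\lambda_k<-1$ adds probability at most $(13\Delta L^3+1)(2R)^L$. The sum is below $1/10$. ∎

The noisy gradient oracle is admissible, with $\pi$ the point mass at $0$ and $\xi=0$, as soon as $\tilde\nu\le\beta$. This gives the following result.

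**Theorem 7 (Formal version of Theorem 5, Part I).** Under Assumption 2 with $k\ge C\tilde K\ln^{10}(2d\ell\Delta/\epsilon^2)$, Algorithm 1 finds an $(\epsilon,k)$-stationary point with $\tilde O(\ell\Delta/\epsilon^2)$ classical queries.

## 4 Quantum Speedup Using Hermite Projection

**Theorem 8 (Formal version of Theorem 2).** Under Assumption 1 with $k\ge CK^2\ln^{14}(2d\ell\Delta/\epsilon^2)$, a quantum algorithm finds an $(\epsilon,k)$-stationary point using
$$\tilde O\Big(\big(d^{1/4}+d^{1/6}K^{2/3}\big)\frac{\ell\Delta}{\epsilon^2}\Big)$$
queries.

We construct an admissible routine. As in Jordan's algorithm [14] and in quantum multivariate mean estimation [16], it writes a linear function into the phase and applies a Fourier transform. The usefulness of isotropic errors in quantum gradient estimates was observed in [17] for convex problems. Definition 2 needs more: the whole law of the large error must be independent of the query point. We achieve this by making the phase linear up to a negligible error.

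### 4.1 Implementing a Linear Phase

Let $0<\theta\le R/2$ and $\sigma=\theta/\sqrt d$. In this section $y,z,w,w_0$ are independent standard Gaussian vectors, and $f_\sigma(x)=\mathbb Ef(x+\sigma y)$. Fix a center $\bar x$ and let
$$h(y)=\tfrac12\big(f(\bar x+\sigma y)-f(\bar x-\sigma y)\big).$$
Write $h=\sum_jh_j$ for its Hermite decomposition by degree. The linear part is $h_1(z)=\sigma\langle\nabla f_\sigma(\bar x),z\rangle$, and Mehler's formula reads
$$\mathbb E_w\,h\big(az+\sqrt{1-a^2}\,w\big)=\sum_ja^jh_j(z).$$

We isolate $h_1$ by a signed combination of values of $a$. This is the device behind Pisier's bound on the Rademacher projection [18]. Let $n=10L$. Bernstein's inequality gives $|p'(0)|\le2n\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $n$. By duality and Carathéodory's theorem, there are $O(n)$ nodes $|a_i|\le1/2$ and weights $b_i$ with
$$\sum_i|b_i|\le2n,\qquad\sum_ib_ia_i^j=\mathbf 1[j=1]\quad(0\le j\le n).$$
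Define
$$Z(z,w)=\frac12\sum_i\sum_\pm b_i\,h\Big(a_iz\pm\sqrt{1-a_i^2}\,w\Big),\qquad M=\nu+\frac{\theta^3}{R^4\sqrt d},$$
$$\Phi(z)=Z(z,w_0)+\mathbb E_w\operatorname{clip}\big(Z(z,w)-Z(z,w_0)\big),$$
where $\operatorname{clip}$ truncates to $[-4nM,4nM]$.

**Lemma 5.** We have $\mathbb E_{z,w_0}|\Phi(z)-h_1(z)|^2\le e^{-10L}$. For fixed $w_0$ and $0<t\le e^L$, multiplication by $e^{it\Phi(z)}$ can be implemented within $e^{-5L}$ using $\tilde O(1+tM)$ queries.

*Proof.* Write $h(y)=\sigma\langle\nabla F(\bar x),y\rangle+\varrho(y)$. The remainder $\varrho$ is the sum of a noise term bounded by $\nu$ and an odd function $\varrho_F$ with
$$\|\nabla\varrho_F(y)\|=\tfrac\sigma2\|\nabla F(\bar x+\sigma y)+\nabla F(\bar x-\sigma y)-2\nabla F(\bar x)\|\le\tfrac12\sigma^3\|y\|^2.$$
In particular $\|\varrho\|_{L^4}=O(1)$.

Except with probability $e^{-cL^2}$, we have $\|y\|\le\sqrt d/R$. Apply Lemma 10(c) on each sphere of such a radius, with deviation parameter $1/R$. This gives
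$$\Pr[|\varrho(y)|>M]\le3e^{-cL^2}.$$

By Mehler's formula and orthogonality,
$$\|\mathbb E_wZ(\cdot,w)-h_1\|_{L^2}\le2n2^{-n}\|\varrho\|_{L^2}\le e^{-6L}.$$

The linear term of $h$ contributes exactly $\sigma\langle\nabla F(\bar x),z\rangle$ to $Z(z,w)$, so it cancels in $Z(z,w)-Z(z,w_0)$. Every argument of $h$ is a standard Gaussian. Hence this difference has $L^4$ norm $O(n)$, and it is clipped with probability $O(ne^{-cL^2})$. By Hölder's and Jensen's inequalities, clipping changes $\Phi$ by at most $e^{-6L}$ in $L^2$. This proves the first claim.

The phase $tZ(z,w_0)$ can be applied with $O(n)$ queries by computing and uncomputing $Z$. For the other term, prepare a Gaussian superposition over $w$, compute the clipped difference, and rotate a flag qubit. With $O(n)$ queries this produces the flag with probability
$$p(z)=\frac12+\frac{\mathbb E_w\operatorname{clip}(Z(z,w)-Z(z,w_0))}{8nM}.$$
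Lemma 11 implements $e^{8inMt\,p(z)}$, which is the required operator up to a global phase. ∎

### 4.2 The Gradient Routine and Performance Guarantee

A small radius $\theta$ makes $M$ small, but it amplifies the noise in $\nabla f_\sigma$. We compensate by averaging over widely spread centers. Set
$$\theta=\frac R2\max\Big\{d^{-1/8},\big(K/\sqrt d\big)^{1/3}\Big\},\qquad m=\lceil\theta^{-2}\rceil,\qquad\tau=\frac d{2\theta R^3}.$$
The hypothesis of Theorem 8 gives $K\le R^7\sqrt k/2$. So $\theta\le R/2$, and $m,\tau\le e^L$.

**Algorithm 2: Quantum gradient sampling at $x$.**

1. Draw $c_1,\dots,c_m\sim\mathcal N(0,R^4I/d)$ and $w_0$.
2. Prepare the wave function $\psi(z)\propto e^{-\|z\|^2/4}$.
3. For each of the $2m$ centers $\bar x=x\pm c_i$, apply Lemma 5 with $t=\tau/(2m)$.
4. Measure in the Fourier basis and return the outcome divided by $\tau\sigma$.

**Lemma 6.** Algorithm 2 is admissible.

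*Proof.* Let $g^*=\frac1{2m}\sum_{i,\pm}\nabla f_\sigma(x\pm c_i)$. If every $\Phi$ were equal to $h_1$, the state after Step 3 would be $e^{i\tau\sigma\langle g^*,z\rangle}\psi(z)$. Its Fourier distribution is $\mathcal N(\tau\sigma g^*,I/4)$, so the output would have law $\mathcal N(g^*,R^6I/d)$.

The density $|\psi|^2$ is standard Gaussian. By Lemma 5, the expected distance from this ideal state, over $w_0$, is at most $(\tau+2m)e^{-5L}\le e^{-L}$. We can therefore couple the output with $\xi\sim\mathcal N(0,R^6I/d)$, independent of $x$ and the $c_i$, so that it equals $g^*+\xi$ except with probability $e^{-L}$.

Let $\pi$ be the law of $\pm c_i+\sigma y$, with a uniform sign and a uniform index $i$. It has mean zero, and $\mathbb E_\pi\|\cdot\|^2=\theta^2+\frac1m\sum_i\|c_i\|^2$. By Lemma 10(a), each of the bounds $\mathbb E_\pi\|\cdot\|^2\le R^2$ and $\|\xi\|\le R^2$ fails with probability at most $e^{-L}$.

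It remains to bound $g^*-\nabla F_\pi(x)$. Put $\zeta=f-F$. For every $s>0$ we have $\nabla\zeta_s(x)=\mathbb E[y\,\zeta(x+sy)]/s$, and hence $\|\nabla\zeta_s\|\le\nu/s$. Now
$$g^*-\nabla F_\pi(x)=\frac1m\sum_iY_i,\qquad Y_i=\frac12\sum_\pm\nabla\zeta_\sigma(x\pm c_i).$$
The $Y_i$ are independent, with $\|Y_i\|\le\nu\sqrt d/\theta$. Their mean is $\nabla\zeta_s(x)$ with $s^2=\sigma^2+R^4/d$, so it has norm at most $\nu\sqrt d/R^2$. By Lemma 10(d), except with probability $e^{-L}$,
$$\|g^*-\nabla F_\pi(x)\|\le\frac{\nu\sqrt d}{R^2}+\frac{\nu\sqrt d}{\theta\sqrt m}\big(1+\sqrt{2L}\big)\le\frac{2K}{R^2\sqrt d}\le\beta .$$
The four failure probabilities sum to at most $4e^{-L}$. ∎

*Proof of Theorem 8.* By Lemma 5, one call of Algorithm 2 uses
$$\tilde O(m+\tau M)=\tilde O\big(\theta^{-2}+K/\theta+\theta^2\sqrt d\big)=\tilde O\big(d^{1/4}+d^{1/6}K^{2/3}\big)$$
queries. Apply Lemma 6 and Proposition 1. The normalized product $\ell\Delta$ equals $\ell\Delta/\epsilon^2$ in the original units. ∎

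## 5 Classical and Quantum Lower Bounds in $d$

The theorems of this section hold whenever $d\ge2$ and
$$\ell\ge C\sqrt{\rho\epsilon},\qquad\Delta\ge C\sqrt{\epsilon^3/\rho},\qquad B\ge Cd\sqrt{\epsilon^3/\rho}.$$
The conditions on $\ell$ and $B$ are those of the lower bounds in [1, 2]. By rescaling, it suffices to construct instances with $\ell,\rho,\Delta=O(1)$ and $B=O(d)$, where $\epsilon$ is a small absolute constant and $\sqrt{\rho\epsilon}<1$. Then $K=\Theta(d\nu)$ and $\tilde K=\Theta(d\tilde\nu^2)$.

Following [1, 2], we perturb a periodic function and use the noise to erase the perturbation at typical points. Here we must perturb every critical point, because the saddles of the periodic function could otherwise be solutions. Let
$$F_0(x)=\sum_{j=1}^d(1-\cos x_j).$$
Write $x=\pi n+z$ with $n\in\mathbb Z^d$ and $z\in[-\pi/2,\pi/2)^d$, and let $S=\operatorname{diag}((-1)^{n_j})$. Then
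$$\langle Sz,\nabla F_0(x)\rangle\ge\tfrac2\pi\|z\|^2,\qquad\nabla^2F_0\preceq I.\tag3$$

Fix a smooth $\omega\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Each target below has the form $F_0(x)+\phi(z)\,\omega(\|z\|^2)$, where $\phi$ is a linear or quadratic form of norm $O(1)$. The perturbations have disjoint supports, and their first three derivatives have operator norm $O(1)$. So these targets have the required parameters.

### 5.1 A Hybrid Argument for Random Oracles

The next lemma combines the hybrid method [19] with the Hellinger distance, whose role in quantum distribution testing was identified by Belovs [20].

**Lemma 7.** Consider two random oracles, each with independent answers at distinct points. Let $p_x,p'_x$ be the densities of their answers at $x$, and let $h(x)=\|\sqrt{p_x}-\sqrt{p'_x}\|_2$. For every $Q$-query quantum algorithm there is a distribution $\mu$ on query points, not depending on the second oracle, such that the two output distributions have total variation distance at most $2Q\sqrt{\mathbb E_\mu h^2}$.

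*Proof.* By truncation we may assume finitely many query points. Purify the first oracle by an environment in the state $\bigotimes_x\sqrt{p_x}$. A query is then $\sum_x|x\rangle\langle x|\otimes O_x$, where $O_x$ acts on the answer register and on factor $x$ of the environment.

Let $U_x$ be the planar rotation taking $\sqrt{p_x}$ to $\sqrt{p'_x}$, so that $\|U_x-I\|=h(x)$. The second oracle is simulated by keeping the same environment state and replacing $O_x$ with $U_x^\dagger O_xU_x$. These two operators differ by at most $2h(x)$.

Let $\mu_t$ be the distribution of the query register before query $t$ with the first oracle. Replacing the queries one at a time, the final states differ by at most $2\sum_t\sqrt{\mathbb E_{\mu_t}h^2}$. Take $\mu$ to be the average of the $\mu_t$ and use concavity. ∎

**Lemma 8.** Consider a random instance. Suppose that, for each fixed $x$, with probability at least $1-p$ the oracle answers at $x$ as it would for $F_0$ and $x$ is not a solution. Then every successful $Q$-query quantum algorithm has $Q+1\ge1/(5\sqrt p)$.

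*Proof.* We may assume $p\le1$. With the oracle for $F_0$, the output solves the random instance with probability at most $p$. Apply Lemma 7 to this oracle and each fixed instance, so that $h^2\in\{0,2\}$. Averaging over instances gives $2/3\le p+2Q\sqrt{2p}\le3(Q+1)\sqrt p$. ∎

### 5.2 Exponential Lower Bound for Zeroth-order Methods

For $v\in\{\pm d^{-1/2}\}^d$, define
$$F_v(x)=F_0(x)+a\langle v,z\rangle\,\omega(\|z\|^2).$$
The constant $0<a\le1/4$ is chosen so that the perturbation has gradient norm at most $1/4$. We take $\epsilon\le a/10$.

**Lemma 9.** If $\|\nabla F_v(x)\|\le\epsilon$, then $-\nabla F_0(x)$ and $v$ have the same sign in at least $0.99d$ coordinates. For fixed $x$ and uniform $v$, this has probability at most $e^{-d/3}$.

*Proof.* If $\|z\|\ge1/2$, then (3) gives $\|\nabla F_v(x)\|\ge1/\pi-1/4>\epsilon$. So $\|z\|<1/2$, where $\nabla F_v=\nabla F_0+av$. Thus $\|v+\nabla F_0(x)/a\|^2\le0.01$. Each coordinate with the wrong sign contributes at least $1/d$ to this sum. The last claim is Hoeffding's inequality. ∎

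**Theorem 9 (Formal version of Theorem 3).** Under Assumption 1 with $K\le cd$, every quantum algorithm that finds an $(\epsilon,k)$-stationary point with $Q$ queries satisfies
$$Q+1\ge c\exp\Big(\frac{cK^2}{K+k}\Big).$$
Finding any point with $\|\nabla F\|\le\epsilon$ requires $Q+1\ge c\exp(cK^2/d)$.

*Proof.* For the second claim, use $F_v$ with uniform $v$. Let $f=F_0$ wherever $|F_v-F_0|\le\nu$, and $f=F_v$ elsewhere. By Hoeffding's inequality and Lemma 9, Lemma 8 applies with $p=2e^{-d\nu^2/2}+e^{-d/3}$. This also proves the first claim for $k>d/2$.

Now let $k\le d/2$, and let $P$ be a uniformly random projector of rank $k$. Define
$$N=P-\tfrac kdI,\qquad\Gamma(z)=z^\top Nz,\qquad F(x)=F_0(x)-2\,\Gamma(z)\,\omega(\|z\|^2).$$
Subtracting the trace is what gives the right threshold. On a typical unit vector, $\Gamma$ has size $\sqrt k/d$, whereas $\|Pz\|^2$ has size $k/d$.

Let $z_\pm=(z\pm Sz)/2$ and $w=\nu/2$. Call $x$ *typical* if $|\Gamma(y)|\le w\|y\|^2$ for all $y\in\{z,z_+,z_-\}$. Set $f=F_0$ at typical points and $f=F$ elsewhere. Then $|f-F|\le\nu$. By Lemma 10(e), a fixed point fails to be typical with probability at most
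$$p=6\exp\Big(-\frac{(dw)^2}{4(k+dw)}\Big).$$

It remains to show that no typical point is a solution. We have
$$\nabla F=\nabla F_0-4\omega Nz-4\,\Gamma(z)\,\omega' z,\qquad\langle Sz,Nz\rangle=\Gamma(z_+)-\Gamma(z_-).$$
Also $\|z_+\|^2+\|z_-\|^2=\|z\|^2$, and $\omega'$ vanishes when $\|z\|\ge1$. At a typical point, (3) therefore gives
$$\langle Sz,\nabla F(x)\rangle\ge\Big(\frac2\pi-4w-4w\|\omega'\|_\infty\Big)\|z\|^2\ge\frac12\|z\|^2$$
for small $c$. So $\|\nabla F(x)\|\le\epsilon$ forces $\|z\|\le2\epsilon<1/2$.

In that region $\nabla^2F\preceq I-4N$. On the range of $P$, this form is at most $1-4(1-k/d)\le-1$. Hence $\lambda_k\le-1<-\sqrt{\rho\epsilon}$. Lemma 8 completes the proof. ∎

### 5.3 Polynomial Lower Bounds for Every Index

**Theorem 10 (Formal version of Theorem 4).** Under Assumption 1 with $1\le K\le cd$, finding a point with $\|\nabla F\|\le\epsilon$ requires $\Omega(K)$ quantum queries and $\Omega(d/\log d)$ classical queries.

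*Proof.* Use $F_v$ with uniform $v$. By Lemma 9, a successful algorithm guesses the sign of $v_j$, for a uniform $j$, with probability at least $0.99\cdot\frac23=0.66$. Let $v^j$ be $v$ with coordinate $j$ flipped. The output distributions for $v$ and $v^j$ must then have total variation distance at least $0.32$ on average over $v$ and $j$.

For the quantum bound, add independent noise at every query point, with density $p(y)=\nu^{-1}\cos^2(\pi y/2\nu)$ on $[-\nu,\nu]$. Since $\|(\sqrt p)'\|_2=\pi/(2\nu)$, the oracles for $v$ and $v^j$ satisfy
$$h_j(x)\le\frac\pi{2\nu}\,|F_v(x)-F_{v^j}(x)|=\frac{\pi a\,|z_j|\,\omega(\|z\|^2)}{\nu\sqrt d}.$$
So $\mathbb E_jh_j(x)^2\le(\pi a/\nu d)^2$ for every $x$. For fixed $v$, the distribution $\mu$ in Lemma 7 does not depend on $j$. Therefore $0.32\le2\pi aQ/(\nu d)$, which gives $Q=\Omega(K)$.

For the classical bound, let $f$ be $F_0$ plus the perturbation rounded to a multiple of $\nu$. A deterministic $Q$-query algorithm then has at most $(C/\nu)^Q$ possible outputs. By Lemma 9, each output is correct for at most an $e^{-d/3}$ fraction of the vectors $v$. Averaging over the algorithm's random bits gives $(C/\nu)^Qe^{-d/3}\ge2/3$. Since $1/\nu=O(d)$, we get $Q=\Omega(d/\log d)$. ∎

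### 5.4 Lower Bound for First-order Methods

**Theorem 11 (Formal version of Theorem 5, Part II).** Under Assumption 2 with $k\le c\tilde K$ and $\tilde K\le cd$, every quantum algorithm that finds an $(\epsilon,k)$-stationary point with $Q$ queries satisfies $Q+1\ge ce^{c\tilde K}$. This holds even if $\nabla f$ is $\ell$-Lipschitz.

*Proof.* Let $P$ be a uniformly random projector of rank $k$, and let $w$ be a small constant multiple of $\tilde\nu$. Define
$$F=F_0-\|Pz\|^2\omega(\|z\|^2),\qquad f=F+\|Pz\|^2\,\omega(\|z\|^2)\,\omega(\|Pz\|^2/w^2).$$
The difference $f-F$ is supported where $\|Pz\|\le w$. Its gradient is $O(w)$ and its Hessian is $O(1)$, so Assumption 2 holds.

Call $x$ typical if $\|z\|\ge1$ or $\|Pz\|<w/2$. At such a point, $\nabla f=\nabla F_0$ and $\|\nabla F-\nabla F_0\|=O(w)$. By (3), a typical point with $\|\nabla F\|\le\epsilon$ has $\|z\|<1/2$. There $\nabla^2F\preceq I-2P$, so $\lambda_k\le-1$ and the point is not a solution.

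For small $c$ we have $k\le dw^2/8$. Lemma 10(e) with deviation $w^2/8$ shows that a fixed point is atypical with probability at most $2e^{-dw^2/64}$. Apply Lemma 8. ∎

## A Auxiliary Lemmas

**Lemma 10 (Standard tail bounds [21, 22]).** Let $t>0$.

(a) If $X\sim\chi^2_k$, then $\Pr[X>k+2\sqrt{kt}+2t]\le e^{-t}$.

(b) For $0<R<1$, every ball of radius $R\sqrt k$ in $\mathbb R^k$ has standard Gaussian measure at most $(eR^2)^{k/2}$.

(c) If $\varphi$ is odd and $\Lambda$-Lipschitz on the sphere of radius $s$ in $\mathbb R^d$, then $\Pr[|\varphi|>t\Lambda s/\sqrt d]\le2e^{-ct^2}$ under the uniform measure.

(d) The average of $m$ independent random vectors of norm at most $b$ is within $b(1+\sqrt{2t})/\sqrt m$ of its mean, except with probability $e^{-t}$.

(e) For a fixed unit vector $u$ and a uniformly random projector $P$ of rank $k<d$,
$$\Pr\Big[\Big|\|Pu\|^2-\frac kd\Big|\ge t\Big]\le2\exp\Big(-\frac{(dt)^2}{4(k+dt)}\Big).$$

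Part (b) is the Chernoff bound combined with Anderson's inequality. Part (c) is Lévy's lemma, and part (d) follows from the bounded differences inequality. Part (e) follows from [22, Lemma 2.2] and the inequality $x-\ln(1+x)\ge x^2/(2+2|x|)$ for $x>-1$.

**Lemma 11 (Probability to phase conversion [15]).** Suppose a unitary $U$, controlled on $z$, prepares a state whose flag qubit equals $1$ with probability $p(z)$. Then $|z\rangle\mapsto e^{ip(z)}|z\rangle$ can be implemented within $\delta$ using $O(\log(1/\delta))$ applications of $U$ and $U^\dagger$.

For $t>0$, scaling $p$ by $t/\lceil t\rceil$ and repeating $\lceil t\rceil$ times implements $e^{itp(z)}$ within $\delta$ using $O(\lceil t\rceil\log(\lceil t\rceil/\delta))$ applications.
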